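# Well-Posedness of Port-Hamiltonian Realizations of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is brought to port-Hamiltonian form by a positive definite solution of the Kalman-Yakubovich-Popov inequality. Within the set of systems that have such a solution, we determine where it can be chosen continuously in the data. Neither minimality nor an invertible feedthrough is assumed. If the associated even pencil is regular and no imaginary mode is uncontrollable or unobservable, then every solution survives a perturbation of size $\varepsilon$ with a change of order $\varepsilon^{1/(2k-1)}$. Here $k\ge1$ is such that the imaginary Jordan blocks of the pencil have size at most $2k$ and its index is at most $2k+1$. For multiport systems this exponent is optimal when $k\le2$ and cannot be raised above $1/(2k-2)$ when $k\ge3$. If the pencil is singular and the system is minimal, then every choice jumps by at least half the distance between the extremal solutions. In all other cases the transformation and its inverse cannot both be kept locally bounded.

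**Keywords:** port-Hamiltonian system, Kalman-Yakubovich-Popov inequality, Riccati inequality, even pencil, perturbation theory.

**AMS subject classification.** 93B17, 93B35, 15A24.

## 1 Introduction

We study how the transformation of a linear system to port-Hamiltonian form reacts to perturbations, and we determine when it can be made to depend continuously on the coefficients.

### 1.1 Port-Hamiltonian realizations

Let $\Sigma=(A,B,C,D)$ denote the real system
$$\dot x=Ax+Bu,\qquad y=Cx+Du$$
with $n\ge1$ states and $m\ge1$ inputs and outputs. A change of variables $\xi=Tx$ gives a *port-Hamiltonian (pH) realization* if it produces
$$\begin{bmatrix}-\dot\xi\\ y\end{bmatrix}=(\Omega+K)\begin{bmatrix}\xi\\ u\end{bmatrix},\qquad \Omega=-\Omega^\top,\quad K=K^\top\ge0 .$$
The matrix $\Omega$ describes the lossless interconnection and $K$ the dissipation. This form is reached exactly when $Q=T^\top T$ solves the Kalman-Yakubovich-Popov (KYP) inequality
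$$W_\Sigma(Q):=\begin{bmatrix}-A^\top Q-QA&C^\top-QB\\ C-B^\top Q&D+D^\top\end{bmatrix}\ge0, \tag{1}$$
and then $W_\Sigma(Q)$ is congruent to $2K$. We call the real positive definite solutions of (1) *energy matrices*. Their set is $\mathcal Q(\Sigma)$, and $\mathcal P$ is the set of systems of the given dimensions with $\mathcal Q(\Sigma)\neq\emptyset$.

### 1.2 Dependence on the data

Beattie, Mehrmann and Xu [3], building on [16], give a procedure that computes an energy matrix without requiring minimality or $D+D^\top>0$. They warn that near a nonminimal system the result may react strongly to small errors. In their numerical example, however, the computed $Q$ hardly moves, although the index of the underlying pencil changes. This leads to a question about the problem itself. *At which systems can any method return an energy matrix that is continuous in the data, and how far must that matrix move?*

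A *realization rule* is any map that assigns to each $\Sigma\in\mathcal P$ an element of $\mathcal Q(\Sigma)$. We call the realization problem *well posed* at $\Sigma\in\mathcal P$ if some rule is continuous at $\Sigma$. Theorem 11 shows that this happens in exactly two situations:

- the even pencil of $\Sigma$ is regular, and no imaginary mode is uncontrollable or unobservable;
- $\Sigma$ is minimal and has only one energy matrix.

In the first situation Theorem 7 gives a Hölder bound, with an exponent better than the extremal Riccati solutions have in general.

If (1) has a strict positive definite solution, well-posedness is immediate. Choices with a large passivity margin are studied in [1, 2, 8]. For Riccati *equations*, the parameter dependence of solutions is classical [7, 11]. In singular linear-quadratic problems the optimal cost can be discontinuous, and conditions for its continuity are given in [14, 15].

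These continuity results follow particular solutions. A jump of such a solution does not exclude a continuous choice elsewhere in $\mathcal Q(\Sigma)$. Moreover, a nonminimal system may have energy matrices none of which solves the Riccati equation [9, Example 1]. The closest work on the whole solution set is [9], which assumes $D+D^\top>0$ and uses semidefinite perturbations to describe extremal points. Existence of solutions without minimality is treated in [3, 4].

## 2 Passive systems and even pencils

### 2.1 Notation and known results

Norms are Euclidean or spectral, $c$ denotes positive constants that may change from line to line, and $0$ counts as an imaginary number. The *even pencil* and the *Popov function* of $\Sigma$ are
$$\mathcal E(s)=\begin{bmatrix}0&A-sI&B\\ A^\top+sI&0&C^\top\\ B^\top&C&D+D^\top\end{bmatrix},$$
$$\Phi(s)=D+D^\top+C(sI-A)^{-1}B-B^\top(sI+A^\top)^{-1}C^\top .$$
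Since $\Phi$ is a Schur complement of $\mathcal E$, the pencil is regular if and only if $\det\Phi\not\equiv0$. For every Hermitian $Q$ and every $i\omega$ outside the spectrum of $A$,
$$z^*W_\Sigma(Q)z=u^*\Phi(i\omega)u\quad\text{if } z=(x,u),\ x=(i\omega I-A)^{-1}Bu. \tag{2}$$
In particular, a pH system with $\operatorname{rank}K<m$ has a singular pencil.

We often use that $W\ge0$ and $z^*Wz=0$ imply $Wz=0$. We also use duality: the energy matrices of $(A^\top,C^\top,B^\top,D^\top)$ are the inverses of those of $\Sigma$. For $\Sigma\in\mathcal P$, the spectrum of $A$ lies in the closed left half plane.

**Theorem 1** ([17]; for the ranks see [12, 13]). *A minimal system with $A$ asymptotically stable and $\Phi(i\omega)\ge0$ for all real $\omega$ belongs to $\mathcal P$. For every minimal $\Sigma\in\mathcal P$, all symmetric solutions of (1) are positive definite, and there are a least one $Q_-$ and a greatest one $Q_+$. The matrices $W_\Sigma(Q_\pm)$ have rank equal to the normal rank of $\Phi$.*

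For complex matrices $F$, $G=G^*$, $M=M^*$ put
$$\operatorname{Ric}(X)=F^*X+XF+XGX+M,\qquad \mathcal S=\begin{bmatrix}M&F^*\\ F&G\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
A subspace is *Lagrangian* if it has half the full dimension and the form $z^*Jz'$ vanishes on it. The graph $\{(x,Xx)\}$ of a Hermitian $X$ is Lagrangian, and $\operatorname{Ric}(X)$ is the restriction of the form $\mathcal S$ to it. A Lagrangian subspace is invariant under the Hamiltonian matrix $J\mathcal S$ if and only if $\mathcal S$ vanishes on it. A symplectic congruence of $\mathcal S$ is a similarity of $J\mathcal S$.

**Theorem 2** ([7, Theorem 9.1.1]). *Let $G\ge0$, let $(F,G)$ be stabilizable, and let $\operatorname{Ric}(X)\le0$ have a Hermitian solution. Then it has a least one $X_-$. This satisfies $\operatorname{Ric}(X_-)=0$, and the spectrum of $F+GX_-$ lies in the closed left half plane.*

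**Lemma 3** ([9, Theorem 3.1]). *Let $M=0$, $G\ge0$, let $(F,G)$ be controllable, and let all eigenvalues of $F$ be imaginary. Then a block upper triangular symplectic matrix transforms $\mathcal S$ to a form that depends only on the Jordan form of $F$.*

Applying Lemma 3 twice, we can arrange in its setting that $F$ is in Jordan form and $G=I$.

### 2.2 Three types of systems

A *hidden mode* is an uncontrollable or unobservable eigenvalue of $A$. Every $\Sigma\in\mathcal P$ has exactly one of the following types.

- **Type I.** The pencil is regular and no hidden mode is imaginary.
- **Type II.** The pencil is singular and $\Sigma$ is minimal.
- **Type III.** Some hidden mode is imaginary, or the pencil is singular and $\Sigma$ is not minimal.

For type I, let $k(\Sigma)$ be the least integer $k\ge1$ such that the Jordan blocks of $\mathcal E$ have size at most $2k$ at imaginary eigenvalues and at most $2k+1$ at $\infty$.

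**Example 4.** The nonminimal system $\dot x=-x$, $y=u$ has type I. The system $\dot x=-x$, $y=0$ has type III, and its neighbours $(-1,t^2,t,0)$, $t>0$, have the single energy matrix $1/t$. The system
$$A=-1,\quad B=\begin{bmatrix}1&0\end{bmatrix},\quad C=\begin{bmatrix}3&0\end{bmatrix}^\top,\quad D=\operatorname{diag}(1,0)$$
has type II and $\mathcal Q(\Sigma)=[1,9]$. For $q\in[1,9]$ and $t\ne0$, replacing the zeros in $B$ and $C$ by $t$ and $tq$ leaves $q$ as the only energy matrix.

Section 3 treats type I. Section 4 treats the other two types and ends with the characterization of well-posedness. Section 5 examines the quality of the Hölder exponent.

## 3 Perturbation of Riccati inequalities

### 3.1 Reduction in the case of a regular pencil

A singular $D+D^\top$ can be avoided by moving a suitable finite frequency to infinity. A Cayley transformation serves a similar purpose in [10].

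**Lemma 5.** *Let $\Sigma$ have type I. For all $\Sigma'$ near $\Sigma$ there are matrices $F$, $G\ge0$, $M$, depending smoothly on $\Sigma'$, such that $(F,G)$ is stabilizable and, for Hermitian $Q$,*
$$W_{\Sigma'}(Q)\ge0\iff\operatorname{Ric}(Q)\le0 .$$
*At $\Sigma'=\Sigma$, the Jordan blocks of $J\mathcal S$ at imaginary eigenvalues have size at most $2k(\Sigma)$.*

*Proof.* By (2) and regularity we can fix $i\omega_0$ outside the spectrum of $A$ with $\Phi_0=\Phi(i\omega_0)>0$. Put $\hat A=(A-i\omega_0I)^{-1}$, $\hat B=-\hat AB$, $\hat C=-C\hat A$. With $x=\hat A\xi+\hat Bu$, the form $W_\Sigma(Q)$ becomes
$$u^*\Phi_0u-2\operatorname{Re}u^*(\hat C+\hat B^*Q)\xi-2\operatorname{Re}\xi^*Q\hat A\xi .$$
Its minimum over $u$ is $-\xi^*\operatorname{Ric}(Q)\xi$, where
$$F=\hat A+\hat B\Phi_0^{-1}\hat C,\qquad G=\hat B\Phi_0^{-1}\hat B^*,\qquad M=\hat C^*\Phi_0^{-1}\hat C .$$
The uncontrollable modes of $(F,G)$ are the numbers $1/(\lambda-i\omega_0)$, with $\lambda$ an uncontrollable mode of $(A,B)$. They have negative real part. The formulas, with the same $\omega_0$, and the stabilizability persist near $\Sigma$.

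Let $E=[I_{2n}\ \ 0]$ and $V=\mathcal E(i\omega_0)^{-1}E^\top J$. Then $\mathcal E(s)=\mathcal E(i\omega_0)(I-(s-i\omega_0)VE)$, and block elimination gives $EV=\mathcal SJ$, which is similar to $J\mathcal S$. The matrices $VE$ and $EV$ have the same Jordan blocks at nonzero eigenvalues. Since $V$ is injective and $E$ is surjective, $\operatorname{rank}(VE)^{j+1}=\operatorname{rank}(EV)^j$. Hence the largest block of $EV$ at $0$ is shorter by one than the largest block of $\mathcal E$ at $\infty$. ∎

### 3.2 The case of a single imaginary eigenvalue

A Hermitian form $\ell(x,v)$ that is positive definite in $v$ can be written as
$$\ell(x,v)=(v-Fx)^*G^{-1}(v-Fx)-x^*Mx,\qquad G>0.$$
With $F_X=F+GX$ we have
$$\ell(x,v)-2\operatorname{Re}v^*Xx=(v-F_Xx)^*G^{-1}(v-F_Xx)-x^*\operatorname{Ric}(X)x. \tag{3}$$
So $\operatorname{Ric}(X)\le0$ is equivalent to
$$2\operatorname{Re}v^*Xx\le\ell(x,v)\quad\text{for all }x,v. \tag{4}$$

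Suppose that (4) is solvable. Theorem 2, applied to $F$ and to $-F$, gives a least solution $X_-(\ell)$ and a greatest solution $X_+(\ell)$. Both solve the Riccati equation. The spectrum of $F_+=F+GX_+$ lies in the closed right half plane, and that of $F_-=F+GX_-$ in the closed left half plane. By (4), $X_+$ is monotone and positively homogeneous in $\ell$.

In the next lemma each of $X_\pm$ can be as large as $\varepsilon^{1/(2k)}$. The point is that their leading parts cancel.

**Lemma 6.** *Let $N$ be nilpotent and in Jordan form, with blocks of size at most $k$, and let $\ell_0(x,v)=\|v-Nx\|^2$. If $\varepsilon$ is small enough, $\|\ell-\ell_0\|\le\varepsilon$, and (4) is solvable, then*
$$\|X_+(\ell)+X_-(\ell)\|\le c\,\varepsilon^{1/(2k-1)},$$
*where $c$ depends only on $N$.*

*Proof.* First let $k=1$. Then $N=0$, $F=O(\varepsilon)$ and $G=I+O(\varepsilon)$. Put $X=\frac12(X_++X_-)$ and $\Delta=X_+-X_-\ge0$. Subtracting the two Riccati equations gives $F_X^*\Delta+\Delta F_X=0$.

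Let $F_Xx=\lambda x$ with $x\ne0$. If $x^*\Delta x>0$, this identity shows that $\lambda$ is imaginary. Otherwise $\Delta x=0$, so $\lambda$ is an eigenvalue of both $F_\pm$ and is again imaginary. (The analytic center has the same spectral property [1].) Write $G^{-1/2}F_XG^{1/2}=H_1+iH_2$ with $H_1,H_2$ Hermitian. Then
$$\operatorname{tr}H_1^2-\operatorname{tr}H_2^2=\operatorname{Re}\operatorname{tr}F_X^2\le0.$$
Since $H_2=O(\varepsilon)$ and $H_1=G^{1/2}XG^{1/2}+O(\varepsilon)$, we get $X=O(\varepsilon)$.

Now let $k\ge2$, and put $\delta=\varepsilon^{1/(2k-1)}$ and $\eta=\varepsilon/\delta=\delta^{2k-2}$. For small $\varepsilon$,
$$\ell\le2\ell_0+c\varepsilon\|x\|^2,\qquad \ell_0\le2\ell+c\varepsilon\|x\|^2. \tag{5}$$
On a Jordan block of size $j$ use coordinates $x_1,\dots,x_j$ with $(Nx)_a=x_{a+1}$, and let $\Theta$ multiply $x_a$ by $(-1)^{a-1}$. Then $\Theta N\Theta=-N$, and $\Theta$ is the identity on $\ker N$.

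*Step 1: the entries of a solution.* Fix $\varphi_1,\dots,\varphi_k\in C_c^\infty(\mathbb R)$ such that, for $1\le a,b\le k$, the value $\varphi_a^{(b-1)}(0)$ is $1$ if $a=b$ and $0$ otherwise. On a block of size $j$ put
$$\sigma=\varepsilon^{1/(2j)},\qquad f(t)=\sum_{a=1}^jx_a\sigma^{1-a}\varphi_a(\sigma t).$$
The path $x(t)=(f,f',\dots,f^{(j-1)})$ has compact support and $x(0)=x$. Along it $\ell_0(x,\dot x)=|f^{(j)}|^2$, and
$$\int_{\mathbb R}\big(|f^{(j)}|^2+\varepsilon\|x(t)\|^2\big)\,dt\le c\sum_a\sigma^{2(j-a)+1}|x_a|^2. \tag{6}$$
Use such a path in every block, and integrate (4) over each half line. By (5), every solution $X$ satisfies $|x^*Xx|\le c\sum_\alpha d_\alpha^2|x_\alpha|^2$, where $d_\alpha=\varepsilon^{(2j-2a+1)/(4j)}$ for coordinate $a$ of a block of size $j$. Hence $|X_{\alpha\beta}|\le c\,d_\alpha d_\beta$.

If $a=j=k$, then $d_\alpha=\varepsilon^{1/(4k)}$, and $\Theta$ has the same sign on all such coordinates. For every other coordinate $d_\alpha\le\varepsilon^{1/(4k-4)}$. Since $\frac1{4k}+\frac1{4k-4}\ge\frac1{2k-1}$, we obtain
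$$\|X\|\le c,\qquad \|X-\Theta X\Theta\|\le c\delta. \tag{7}$$

*Step 2: time reversal.* Put $\tilde\ell(x,v)=\ell(\Theta x,-\Theta v)$. Then $\|\tilde\ell-\ell_0\|\le\varepsilon$, and (4) gives
$$X_+(\tilde\ell)=-\Theta X_-(\ell)\Theta. \tag{8}$$
Let $\rho=\|Nx\|+\|v-Nx\|$. The distance from $(x,v)$ to $\ker N\times\{0\}$ is at most $2\rho$. Therefore a form $e$ with $\|e\|\le2\varepsilon$ that is nonnegative on this subspace satisfies
$$e(x,v)\ge-c\varepsilon(\|x\|+\rho)\rho. \tag{9}$$
This applies to $\ell-\tilde\ell$, which vanishes on the subspace. It also applies to $\ell-\ell_0$, because $\ell(x,0)\ge0$ by (4).

We have $\varepsilon(\|x\|+\rho)\rho\le\delta^{2k}\|x\|^2+2\eta\rho^2$ and $\eta\varepsilon\le\delta^{2k}$. So (9) for $\ell-\tilde\ell$, together with (5), yields
$$\tilde\ell\le(1+c\eta)\,\ell_\Xi,\qquad \ell_\Xi=\ell+x^*\Xi x,\qquad \Xi=c(\delta^{2k}I+\eta N^*N). \tag{10}$$

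*Step 3: a frequency estimate.* Define $\Pi(\omega)$ by $x^*\Pi(\omega)x=\ell(x,i\omega x)$. Take $v=i\omega x$ and $r=\|(i\omega I-N)x\|$. For $0<|\omega|\le1$ we have $\|x\|\le k|\omega|^{-k}r$ and $\rho\le c|\omega|^{1-k}r$. So (9) for $\ell-\ell_0$ gives
$$x^*\Pi(\omega)x\ge\big(1-c(\delta/|\omega|)^{2k-1}\big)r^2,\qquad x^*\Xi x\le c\big((\delta/\omega)^{2k}+(\delta/\omega)^{2k-2}\big)r^2 .$$
For $|\omega|\ge1$ we have $\|x\|\le kr/|\omega|$ and $\rho\le cr$. Then $x^*\Pi(\omega)x\ge(1-c\varepsilon)r^2$ and $x^*\Xi x\le c(\delta/\omega)^2r^2$. Thus, with $h$ a sufficiently large fixed multiple of $\delta$,
$$\Pi(\omega)>0\quad\text{and}\quad\Xi\le c(\delta/\omega)^2\,\Pi(\omega)\qquad\text{for }|\omega|\ge h. \tag{11}$$

*Step 4: a trace formula.* Let $p=\det\Pi$ and $p_\Xi=\det(\Pi+\Xi)$. By (3), $p(\omega)=|\det(i\omega I-F_+)|^2/\det G$. The same formula holds for $\ell_\Xi$, which has the same $F$ and $G$. Jensen's formula for the half plane, which follows from $\int_{\mathbb R}\log(1+a^2/\omega^2)\,d\omega=2\pi|a|$, gives
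$$\operatorname{tr}G\big(X_+(\ell_\Xi)-X_+(\ell)\big)=\frac1{2\pi}\int_{\mathbb R}\log\frac{p_\Xi}{p}\,d\omega. \tag{12}$$
By (11), the integrand lies between $0$ and $c(\delta/\omega)^2$ for $|\omega|\ge h$. That range contributes at most $c\delta$.

For the remaining range, note that
$$\zeta\mapsto\int_{-1}^1\log|t-\zeta|\,dt-2\int_1^2\log|t-\zeta|\,dt$$
is continuous on $\mathbb C$ and tends to $0$ at infinity, so it is bounded. Splitting $p$ and $p_\Xi$ into linear factors gives
$$\int_{-h}^h\log\frac{p_\Xi}{p}\,d\omega\le2\int_h^{2h}\log\frac{p_\Xi}{p}\,d\omega+ch\le c\delta .$$

The difference in (12) is positive semidefinite, so its norm is at most $c\delta$. With (10) and (7) this gives $X_+(\tilde\ell)\le X_+(\ell)+c\delta I$. The roles of $\ell$ and $\tilde\ell$ can be exchanged. Hence $\|X_+(\ell)+\Theta X_-(\ell)\Theta\|\le c\delta$ by (8), and (7) completes the proof. ∎

### 3.3 General systems of type I

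**Theorem 7.** *Let $\Sigma$ have type I, let $k=k(\Sigma)$, and let $Q\in\mathcal Q(\Sigma)$. There is $c>0$ such that every $\Sigma'\in\mathcal P$ sufficiently close to $\Sigma$ has an energy matrix $Q'$ with*
$$\|Q'-Q\|\le c\,\|\Sigma'-\Sigma\|^{1/(2k-1)} .$$

*Proof.* Put $\varepsilon=\|\Sigma'-\Sigma\|$ and $\delta=\varepsilon^{1/(2k-1)}$. Lemma 5 gives forms $\mathcal S$ and $\mathcal S'=\mathcal S+O(\varepsilon)$. Let $\mathcal L$ be the graph of $Q$. It suffices to find a Lagrangian subspace within $O(\delta)$ of $\mathcal L$ on which $\mathcal S'\le0$. Such a subspace is the graph of a Hermitian solution $Q+O(\delta)$ of (1) for $\Sigma'$. The real part of that solution is also a solution, and it is positive definite for small $\varepsilon$.

*Splitting $\mathcal S$.* We proceed as in [9, Section 3]. Let $X_-$ be the least solution for $\mathcal S$. The symplectic map $(x,p)\mapsto(x,p+X_-x)$ replaces $(F,G,M)$ by $(F_-,G,0)$. After a change of basis, $F_-=\operatorname{diag}(F_0,F_1,\dots,F_q)$. Here $F_0$ is asymptotically stable, and each other $F_j$ has a single imaginary eigenvalue $\mu_j$, the $\mu_j$ being distinct.

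For Hermitian $Y$, the map $(x,p)\mapsto(x+Yp,p)$ adds $F_-Y+YF_-^*$ to $G$. Solving Sylvester equations, we remove the off-diagonal blocks of $G$ and keep the diagonal ones. For $j\ge1$ the pair $(F_j,G_{jj})$ is controllable, because $(F_-,G)$ was stabilizable and $G\ge0$. By Lemma 3 we may assume
$$\mathcal S=\mathcal S_0\oplus\dots\oplus\mathcal S_q,$$
where $J\mathcal S_0$ has no imaginary eigenvalue and, for $j\ge1$, $\mathcal S_j$ has coefficients $(\mu_jI+N_j,I,0)$ with $N_j$ nilpotent and in Jordan form. A block of size $l$ in $N_j$ makes the upper right part of $(J\mathcal S_j-\mu_jI)^{2l-1}$ nonzero. Hence $l\le k$ by Lemma 5.

*Splitting $\mathcal L$.* In the original coordinates, $X=Q-X_-$ satisfies $F_-^*X+XF_-+XGX\le0$. Suppose that $X(F_--\mu_jI)x=0$. Evaluating the inequality at $x$ gives $GXx=0$, and then $(F_-^*+\mu_jI)Xx=0$. Stabilizability forces $Xx=0$. By induction, $X$ vanishes on the root subspace of $F_-$ at $\mu_j$.

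So in the new coordinates $\mathcal L$ contains the graph $\mathcal L_j$ of the zero matrix in each block $j\ge1$. Being Lagrangian, it equals $\mathcal L_0\oplus\dots\oplus\mathcal L_q$, with $\mathcal L_0$ Lagrangian and $\mathcal S_0\le0$ on $\mathcal L_0$.

*Splitting $\mathcal S'$.* Let $P_j$ be the projectors onto the blocks. They are spectral projectors of $J\mathcal S$. Let $P_j'=P_j+O(\varepsilon)$ be the corresponding ones of $J\mathcal S'$. Their spectral sets are symmetric about the imaginary axis, so all these projectors are fixed by the adjoint operation $Z^\sharp=J^{-1}Z^*J$. As in [6], put
$$U_0=\sum_jP_j'P_j,\qquad U=U_0(U_0^\sharp U_0)^{-1/2}.$$
Then $U=I+O(\varepsilon)$ is symplectic and $UP_j=P_j'U$. Thus $U^*\mathcal S'U=\mathcal S_0'\oplus\dots\oplus\mathcal S_q'$ with $\mathcal S_j'=\mathcal S_j+O(\varepsilon)$.

*The blocks $j\ge1$.* Since $\Sigma'\in\mathcal P$, Theorem 2 provides an invariant Lagrangian subspace of $J\mathcal S'$. It splits along the spectral projectors, so each $\mathcal S_j'$ vanishes on a Lagrangian subspace. That subspace is a graph, because the lower right block of $\mathcal S_j'$ is positive definite. Hence the Riccati inequality of $\mathcal S_j'$ is solvable.

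The shift $\mu_jI$ does not affect this inequality. By Lemma 6, the midpoint of its extremal solutions is a solution of norm $O(\delta)$. Let $\mathcal L_j'$ be its graph.

*The block $j=0$.* By the inertia theorem there is a Hermitian $\Gamma$ with $R=\Gamma J\mathcal S_0+(J\mathcal S_0)^*\Gamma>0$. The matrices $Z_t=e^{tJ\Gamma}$ are symplectic, and
$$Z_t^*\mathcal S_0'Z_t=\mathcal S_0-tR+O(t^2+\varepsilon).$$
If $t$ is a large fixed multiple of $\varepsilon$, then $\mathcal S_0'\le0$ on $\mathcal L_0'=Z_t\mathcal L_0$.

The subspace $U(\mathcal L_0'\oplus\dots\oplus\mathcal L_q')$ has the required properties. ∎

## 4 Singular pencils and hidden modes

All perturbations constructed in this section leave $D$ unchanged. A fixed state transformation changes norms only by fixed factors, so we may assume that any one given energy matrix is $I$.

### 4.1 The case of a minimal system

The next proof is modelled on the recursion of [3, Section 4], which fixes $Q$ on a growing subspace. In geometric control this is the recursion for the strongly reachable subspace [5]. We perturb the interconnection so that it cannot stop early.

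**Lemma 8.** *Let $Q\in\mathcal Q(\Sigma)$ and $\operatorname{rank}W_\Sigma(Q)<m$. Arbitrarily close to $\Sigma$ there are systems $\Sigma'$ with the same $D$, with $W_{\Sigma'}(Q)=W_\Sigma(Q)$, and with $\mathcal Q(\Sigma')=\{Q\}$.*

*Proof.* Let $Q=I$ and $W=W_\Sigma(I)$, and write $f(z)=Ax+Bu$ for $z=(x,u)$. Call $z_1,\dots,z_d\in\ker W$ a *chain* if the vectors $f(z_j)$ are linearly independent and
$$x_j\in\operatorname{span}\{f(z_1),\dots,f(z_{j-1})\}\quad\text{for all }j.$$

Take a chain of length $d<n$, possibly empty, and let $\mathcal V$ be the span of its vectors $f(z_j)$. The space $\ker W\cap(\mathcal V\times\mathbb R^m)$ has dimension at least $d+m-\operatorname{rank}W>d$. Choose $z_{d+1}$ in it, independent of $z_1,\dots,z_d$. Choose $p,q$ so that $p^\top x+q^\top u$ vanishes at $z_1,\dots,z_d$ and equals $1$ at $z_{d+1}$. With $0\ne e\perp\mathcal V$, put
$$A'=A+t(ep^\top-pe^\top),\qquad B'=B+teq^\top,\qquad C'=C+tqe^\top .$$
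This leaves $W$ and $f(z_1),\dots,f(z_d)$ unchanged and adds $te$ to $f(z_{d+1})$. For all $t$ with at most one exception, the new system has a chain of length $d+1$. After at most $n$ arbitrarily small steps we reach a system $\Sigma'$ with a chain of length $n$.

Let $I+X$ solve (1) for $\Sigma'$, and let $z\in\ker W$ satisfy $Xx=0$. Then $z^\top W_{\Sigma'}(I+X)z=0$, so $W_{\Sigma'}(I+X)z=0$. The first block row of this equation reads $Xf(z)=0$. Induction along the chain gives $X=0$. ∎

**Theorem 9.** *Let $\Sigma\in\mathcal P$ be minimal. Then the energy matrices of all systems near $\Sigma$, and their inverses, are uniformly bounded. If $\Sigma$ has type II, then every realization rule $\mathbf Q$ satisfies*
$$\limsup_{\mathcal P\ni\Sigma'\to\Sigma}\|\mathbf Q(\Sigma')-\mathbf Q(\Sigma)\|\ge\tfrac12\|Q_+-Q_-\|,$$
*even if $D$ is held fixed.*

*Proof.* Suppose that $\Sigma_j\to\Sigma$, $Q_j\in\mathcal Q(\Sigma_j)$ and $\|Q_j\|\to\infty$. By (1), a limit point $X\ge0$ of $Q_j/\|Q_j\|$ satisfies
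$$A^\top X+XA\le0,\qquad XB=0. \tag{13}$$
So $\ker X$ is invariant under $A$ and contains the range of $B$. As $X\ne0$, this contradicts controllability. Duality gives the bound on the inverses.

For type II, Theorem 1 gives $\operatorname{rank}W_\Sigma(Q_\pm)<m$. By Lemma 8, every rule takes both values $Q_-$ and $Q_+$ in every neighbourhood of $\Sigma$. ∎

### 4.2 The case of a nonminimal system

**Theorem 10.** *If $\Sigma$ has type III, then there are systems $\Sigma_j\in\mathcal P$ with the same $D$ such that $\Sigma_j\to\Sigma$ and*
$$\inf_{Q\in\mathcal Q(\Sigma_j)}\big(\|Q\|+\|Q^{-1}\|\big)\to\infty .$$
*If $B\ne0$ and $C\ne0$, then the infimum of the condition numbers $\|Q\|\|Q^{-1}\|$ tends to infinity as well.*

*Proof.* By duality we may assume that the relevant hidden mode $\lambda$ is uncontrollable. Let $I\in\mathcal Q(\Sigma)$, $w^*A=\lambda w^*$ and $w^*B=0$, where $w\ne0$ is real if $\lambda$ is real. For an arbitrarily small $\Delta$ we construct $\Sigma_\tau\in\mathcal P$ with
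$$\Sigma_\tau\to\Sigma_\Delta:=(A,B,C+\Delta,D)\quad\text{as }\tau\downarrow0,$$
such that no sequence of energy matrices of $\Sigma_\tau$ with $\tau\to0$ is bounded. A diagonal sequence then proves the first claim.

*(a) The mode $\lambda=i\omega$ is imaginary.* The form $W_\Sigma(I)$ vanishes at $(w,0)$. Hence $Aw=i\omega w$ and $Cw=0$. The orthogonal projector $P$ onto the span of $\operatorname{Re}w$ and $\operatorname{Im}w$ therefore commutes with $A$, and $P(A+A^\top)=0$, $PB=0$, $CP=0$. Choose $\Delta=\Delta P$ with $\Delta w\ne0$, and put
$$\Sigma_\tau=(A-\tau P,\ B+\tau\Delta^\top,\ C+\Delta,\ D).$$
Then $W_{\Sigma_\tau}(I-P+\tau^{-1}P)=W_\Sigma(I)+\operatorname{diag}(2P,0)$, so $\Sigma_\tau\in\mathcal P$.

Suppose that $Q_\tau\in\mathcal Q(\Sigma_\tau)$ converges to $Q$ along a sequence $\tau\to0$. Since $A+A^\top\le0$, the space $\mathcal V=\ker(A-i\omega I)$ equals $\ker(A^\top+i\omega I)$. Let $v\in\mathcal V$ with $Pv=0$. The form $W_{\Sigma_\tau}(Q_\tau)$ vanishes at $(v,0)$, so
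$$(A^\top-\tau P+i\omega I)Q_\tau v=0.$$
As $A$ is skew-symmetric on the range of $P$, this gives $PQ_\tau v=0$. In the limit, $v^*Qw=0$ for every such $v$.

The form $W_{\Sigma_\Delta}(Q)\ge0$ vanishes at $(w,0)$. Hence $Qw\in\mathcal V$ and $\Delta w=B^\top Qw$. Taking $v=(I-P)Qw$ gives $v=0$. So $\Delta w=B^\top PQw=0$, a contradiction.

*(b) The pencil is singular and $\operatorname{Re}\lambda<0$.* There is a nonzero polynomial vector $u(s)$ with $\Phi(s)u(s)=0$. After dividing by a power of $s+\bar\lambda$, we have $u(-\bar\lambda)\ne0$. Choose a small real vector $v$ with $v^\top u(-\bar\lambda)\ne0$, and put
$$\Delta^\top=(w+\bar w)v^\top,\qquad R_\tau=I+\tau^{-1}\operatorname{Re}(ww^*),$$
$$\Sigma_\tau=(A,\ B+R_\tau^{-1}\Delta^\top,\ C+\Delta,\ D).$$
Then $W_{\Sigma_\tau}(R_\tau)\ge W_\Sigma(I)$ and $R_\tau^{-1}\Delta^\top\to0$. It remains to show that (1) has no symmetric solution $Q$ for $\Sigma_\Delta$.

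Suppose it has one, and put $x(s)=(sI-A)^{-1}Bu(s)$. The systems $\Sigma$ and $\Sigma_\Delta$ have the same Popov function. By (2), both $W_\Sigma(I)$ and $W_{\Sigma_\Delta}(Q)$ annihilate $(x(s),u(s))$ for almost all imaginary $s$. Subtracting the first block rows gives the identity of rational functions
$$(Q-I)x(s)=(sI+A^\top)^{-1}\Delta^\top u(s)=\Big(\frac{w}{s+\bar\lambda}+\frac{\bar w}{s+\lambda}\Big)v^\top u(s).$$
The right side has a pole at $-\bar\lambda$. The left side has no pole in the open right half plane, a contradiction.

Finally, suppose that $Q_j\in\mathcal Q(\Sigma_j)$ have bounded condition numbers along a subsequence on which $\|Q_j\|\to\infty$. Then (13) holds with $X>0$, so $B=0$. Dually, $\|Q_j^{-1}\|\to\infty$ would give $C=0$. ∎

### 4.3 Characterization of well-posedness

For $\Sigma\in\mathcal P$, let $\mathbf Q_\star(\Sigma)$ minimize
$$\psi(Q)=\operatorname{tr}Q+\operatorname{tr}Q^{-1}=\|T\|_F^2+\|T^{-1}\|_F^2$$
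over $\mathcal Q(\Sigma)$. The minimizer exists and is unique, because $\psi$ is strictly convex with compact sublevel sets. The preceding results combine as follows.

**Theorem 11.** *For $\Sigma\in\mathcal P$ the following statements are equivalent.*

1. *Some realization rule is continuous at $\Sigma$.*
2. *$\Sigma$ has type I, or it has type II and $Q_-=Q_+$.*
3. *For every $Q\in\mathcal Q(\Sigma)$, $\operatorname{dist}(Q,\mathcal Q(\Sigma'))\to0$ as $\Sigma'\to\Sigma$ in $\mathcal P$.*
4. *The rule $\mathbf Q_\star$ is continuous at $\Sigma$.*

*Proof.* Theorems 9 and 10 show that 1 implies 2.

Assume 2. For type I, statement 3 follows from Theorem 7. For type II, the energy matrices of $\Sigma'$ remain bounded by Theorem 9. Their only possible limit point is the unique solution of (1), so 3 holds again.

Assume 3, and let $\Sigma_j\to\Sigma$ in $\mathcal P$. Then $\limsup\psi(\mathbf Q_\star(\Sigma_j))\le\psi(\mathbf Q_\star(\Sigma))$. So the matrices $\mathbf Q_\star(\Sigma_j)$ stay in a compact sublevel set, and each of their limit points minimizes $\psi$ on $\mathcal Q(\Sigma)$. This proves 4, which implies 1. ∎

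## 5 Numerical considerations

Theorem 11 shows that a single convex program gives a continuous answer wherever any method can. Where it fails, no change in rank decisions or tolerances can restore continuity of an exact solution. The rate in Theorem 7 concerns the energy matrix nearest to a given one, and we do not claim it for $\mathbf Q_\star$.

**Remark 12.** Let $A$ be asymptotically stable, let $B$ have full column rank, and suppose that $z^*W_\Sigma(Q)z\ge c\|x\|^2$ for some energy matrix $Q$. By (2), $\Phi(i\omega)\ge c(1+\omega^2)^{-1}I$. So $\mathcal E(i\omega)^{-1}$ exists for all real $\omega$ and grows at most like $\omega^2$. Hence $\Sigma$ has type I, its pencil has index at most three, and Theorem 7 gives a Lipschitz bound.

This covers the numerical example of [3, Section 5] with $Q=I$ at the parameter value zero. It also covers all pH systems with $D=0$, $A^\top Q+QA<0$ and $B$ of full column rank.

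For $k=1$ the exponent $1$ cannot be improved, as scaling the state of $\dot x=u$, $y=x$ shows. For larger $k$ we have the following result, in which the number of ports grows with $k$.

**Theorem 13.** *For every $k\ge2$ there is a minimal system $\Sigma_0$ of type I with $k(\Sigma_0)=k$ and a single energy matrix $Q_0$, together with systems $\Sigma_\delta\in\mathcal P$ for small $\delta>0$, such that*
$$\operatorname{dist}(Q_0,\mathcal Q(\Sigma_\delta))\ge c\delta,\qquad \|\Sigma_\delta-\Sigma_0\|=\begin{cases}O(\delta^3),&k=2,\\ O(\delta^{2k-2}),&k\ge3.\end{cases}$$

*Proof.* We first construct a Hermitian form $e$ such that $\Lambda(z)=\|z^{(k)}\|^2+e(z,z')$, defined for $\mathbb C^r$-valued functions $z$, has two properties:

- (a) $\Lambda(e^{i\omega t}\hat z)\ge0$ for all $\omega\in\mathbb R$ and $\hat z\in\mathbb C^r$.
- (b) $\int_0^\infty\Lambda(z)\,dt<0$ for some decaying exponential polynomial $z$ with $z(0)=\dots=z^{(k-2)}(0)=0$.

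*Step 1: a stable polynomial with indefinite damping.* The zeros of $p(s)=s^2+2s+2+\frac52i$ lie in the open left half plane. Moreover $1/p(s)=\alpha-i\beta+\gamma s+O(s^2)$ with $\alpha>0$, $\beta$ real and $\operatorname{Re}\gamma>0$. Put
$$Z=\begin{bmatrix}2&0\\0&-a\end{bmatrix},\qquad Z_0=\tfrac12Z^2+i\begin{bmatrix}5/2&\theta\\ \theta&\beta\theta^2\end{bmatrix}.$$
For $a=0$ we have $\det(s^2I+sZ+Z_0)=p(s)(s^2+i\beta\theta^2)+\theta^2$. For small $\theta>0$, two of its zeros are close to those of $p$, and the other two are
$$\pm i\sqrt\alpha\,\theta-\tfrac12\gamma\theta^2+O(\theta^3).$$
Fix $\theta$ so that all four have negative real part. Then fix $a>0$ so small that this remains true, and fix $b>0$ with $(k-2)b<a$.

Let $V(s)=(s+b)^{k-2}(s^2I+sZ+Z_0)$. Its coefficient of $s^{k-1}$ is the indefinite matrix $Z_1=Z+(k-2)bI$. Integrating the cross terms with $f^{(k)}$ by parts gives
$$\|V(\tfrac d{dt})f\|^2=\|f^{(k)}\|^2+q(f,\dots,f^{(k-1)})+\tfrac d{dt}\,g(f,\dots,f^{(k-1)})$$
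with Hermitian forms $q$ and $g$, where $g(0,\dots,0,v)=v^*Z_1v$. Hence $\|f^{(k)}\|^2+q$ is positive on every nonzero function $e^{i\omega t}\hat f$.

Let $f$ solve $V(\frac d{dt})f=0$ with $f(0)=\dots=f^{(k-2)}(0)=0$ and $f^{(k-1)}(0)=(0,1)^\top$. Then $f$ decays and
$$\int_0^\infty\big(\|f^{(k)}\|^2+q\big)\,dt=(k-2)b-a<0 .$$
For $k=2$ we take $e=q=2\operatorname{Re}f'^*ZZ_0f+\|Z_0f\|^2$. It has no term quadratic in $f'$, because $Z_0+Z_0^*=Z^2$.

*Step 2: lowering the order for $k\ge3$.* For $z=(z_0,\dots,z_{k-1})$ with components in $\mathbb C^2$, put
$$\Lambda(z)=\|z_0^{(k)}\|^2+q(z_0,\dots,z_{k-1})+\sum_{j=1}^{k-1}\Big(\tau\|z_j^{(k)}\|^2+L\|z_j+\kappa z_j'-z_{j-1}'\|^2\Big).$$
As test function take $z_0=f$ and solve $z_j+\kappa z_j'=z_{j-1}'$, $z_j(0)=0$. Each $z_j$ has the initial values required in (b), and $z_j\to f^{(j)}$ in $L^2$ as $\kappa\downarrow0$.

Let $\nu=i\omega/(1+i\kappa\omega)$. Then $|\nu|\le|\omega|$, and $\nu\to i\omega$ locally uniformly as $\kappa\downarrow0$. So we can fix $\kappa>0$ such that (b) holds for $\tau=0$ and
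$$\omega^{2k}\|\hat z_0\|^2+q(\hat z_0,\nu\hat z_0,\dots,\nu^{k-1}\hat z_0)\ge c\|\hat z_0\|^2\quad\text{for all }\omega .$$

For $z=e^{i\omega t}\hat z$, the differences $\hat z_j-\nu^j\hat z_0$ are bounded by a constant times the penalized residuals. The constant is independent of $\omega$, since $|\nu|\le1/\kappa$. Thus (a) holds for large $L$ and all $\tau\ge0$. The residuals of the test function vanish, so (b) holds for small $\tau>0$. Rescaling $z_1,\dots,z_{k-1}$ brings $\Lambda$ to the required form.

*Step 3: the systems.* Identify $\mathbb C^r$ with $\mathbb R^{2r}$. The state $x=(z,\dots,z^{(k-1)})$ and input $u=(\frac d{dt}+1)^kz$ define a controllable pair $(A,B)$ with $A$ asymptotically stable. Regard
$$\Lambda_\delta=\|z^{(k)}\|^2+\delta^{2k}e(z,z'/\delta),\qquad\Lambda_0=\|z^{(k)}\|^2$$
as quadratic forms in $(x,u)$. A Lyapunov equation gives unique $Y_\delta=Y_\delta^\top$ and $C_\delta$ with
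$$\Lambda_\delta+2x^\top Y_\delta(Ax+Bu)=2u^\top(C_\delta x+\tfrac12u).$$
Put $\Sigma_\delta=(A,B,C_\delta,\frac12I)$. Both $C_\delta-C_0$ and $Y_\delta-Y_0$ have the order stated in the theorem. Inequality (1) becomes
$$\tfrac d{dt}\,x^\top(Q-Y_\delta)x\le\Lambda_\delta. \tag{14}$$

For $\delta=0$ we have $\Phi(i\omega)=\omega^{2k}(1+\omega^2)^{-k}I$. So $\Sigma_0$ is minimal, of type I, and $k(\Sigma_0)=k$. The matrix $Q_0=Y_0$ solves (14). It is the only solution, as the paths used for (6) show when $\sigma\to0$. For small $\delta>0$ the system $\Sigma_\delta$ is still minimal, and its Popov function is nonnegative by (a). Hence $\Sigma_\delta\in\mathcal P$ by Theorem 1.

With $z$ from (b), the function $\delta^{1-k}z(\delta t)$ has an initial state $x_0$ independent of $\delta$. Integrating (14) along it gives
$$x_0^\top(Q-Y_\delta)x_0\ge-\delta\int_0^\infty\Lambda(z)\,dt=c\delta$$
for every $Q\in\mathcal Q(\Sigma_\delta)$. Since $Y_\delta-Q_0=o(\delta)$, the claim follows. ∎

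**Remark 14.** Step 3 can also be applied with $e=\|z\|^2$ and any $k\ge1$. The data then change by $\varepsilon=O(\delta^{2k})$. For a fixed $x_0\ne0$ with vanishing lower derivatives, the optimal cost $x_0^\top(Y_\delta-Q_-)x_0=\inf\int_0^\infty\Lambda_\delta\,dt$ is a positive multiple of $\delta$. So $Q_-$ moves by at least $c\,\varepsilon^{1/(2k)}$. For $k=1$, a method that returns this extremal solution can lose half of the available digits, while Theorem 7 gives an energy matrix with an error of order $\varepsilon$.

## 6 Conclusions

Among the systems that admit a pH realization, well-posedness is decided by the regularity of the even pencil, the location of the hidden modes and, for minimal systems with a singular pencil, the uniqueness of the energy matrix. Nonminimality and a singular feedthrough do not by themselves prevent a continuous choice. For systems of type I every energy matrix persists with Hölder exponent $1/(2k-1)$.

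This exponent is optimal for $k\le2$. For $k\ge3$ we have shown only that the best general exponent lies between $1/(2k-1)$ and $1/(2k-2)$. Its exact value, the best exponent for a fixed number of ports, and the corresponding results for descriptor systems remain open.
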